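\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\vol}{\mathrm{vol}}
\begin{document}
\mainmatter
\title{On the Reachability of Equilibria in Basic Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the basic network creation game of \cite{ADHL10}, a node may replace one of its edges by another in order to lower the sum, or the maximum, of its distances to the other nodes. We prove that such swaps may be unable to reach an equilibrium, however they are scheduled. More generally, we encode any polynomial-space computation in a graph of diameter 3 on which exactly one swap is profitable at each step until the computation halts. Hence neither version of the game is weakly acyclic, the only route to an equilibrium can have $2^{n^{\Omega(1)}}$ steps, and deciding whether an equilibrium is reachable is PSPACE-complete. The construction extends to every fixed radius. In particular, the game in which the profit of a node is the total degree of the other nodes within distance $k$, known to converge in polynomial time for $k=1$ \cite{NPRS13}, has all three of these properties for every $k\geq 2$.

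We then consider approximate equilibria of the sum version. From any connected graph, fewer than $n^2/2$ suitably chosen profitable swaps lead to a graph in which no swap lowers the average distance of its player by more than 1. On the other hand, for some constant $\epsilon>0$, players who move only to lower their average distance by more than $\epsilon$ can be forced to move forever.
\end{abstract}

\section{Introduction}

Many networks have no designer: their links are chosen by participants who each want short routes for themselves. A \emph{network creation game} models this situation, and its equilibria are meant to describe the networks that result. This reading presupposes that the participants can get to an equilibrium. The strongest guarantee of this kind is a \emph{potential function} \cite{MS96}, under which every sequence of selfish moves terminates. A much weaker one is \emph{weak acyclicity}: from every initial network, \emph{some} sequence of selfish moves ends in an equilibrium. Without weak acyclicity, no rule for choosing among the selfish moves, whether random or centrally coordinated, can guarantee convergence.

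In the game of Fabrikant et al. \cite{FLMPS03}, nodes buy links at a fixed price, and finding a best response is NP-hard. Alon et al. \cite{ADHL10} removed this obstacle in their \emph{basic network creation game}, where the only move is to \emph{swap} an incident edge for another. A node pays the sum of its distances in the sum version and its eccentricity in the max version. Equilibria of the sum version have diameter $2^{O(\sqrt{\log n})}$ \cite{ADHL10}, and examples of unbounded diameter were found recently \cite{ABGL26}.

Lenzner \cite{L11} showed that the sum version converges on trees but has best response cycles on general graphs. Kawald and Lenzner \cite{KL13} proved the same for the max version. A cycle excludes a potential, but the players may be able to leave it by other profitable swaps. For the asymmetric variant \cite{MS12}, where only the owner of an edge may swap it, \cite{KL13} gives instances from which no equilibrium can be reached, provided that the players are restricted to best responses (sum version) or that a host graph forbids some links (both versions). In their simulations the dynamics converged in $O(n)$ steps. To our knowledge, it has remained open whether the game of \cite{ADHL10} itself is weakly acyclic.

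Nikoletseas, Panagopoulou, Raptopoulos and Spirakis \cite{NPRS13} raised the problem of reaching an equilibrium of the sum version from an arbitrary graph without coordination. It led them to a game with \emph{local} profits, in which a node earns the sum of the degrees of its neighbors. That game has an exact potential and converges in $O(n^3)$ swaps. They suggested extending the profit to all nodes within distance $k$, and left profits that depend on the $k$-vicinity for future work. For the related objective of maximizing the size of the 2-vicinity, a cycle of profitable swaps appears in \cite{HLSS25}.

\subsection{Our Contribution}

We settle the convergence question for both models. Theorem \ref{main} shows that, for every fixed $k\geq2$, profitable swaps on graphs of diameter at most $k+1$ can simulate any polynomial-space computation. Until the computation halts, \emph{exactly one} swap in the whole graph is profitable, so there is nothing for a scheduler to choose. The game is not modified in any way: there are no weights or forbidden links, and both endpoints may swap every edge.

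It follows that the sum and max versions of \cite{ADHL10} are not weakly acyclic, that they can need $2^{n^{\Omega(1)}}$ swaps when they do converge, and that reachability of an equilibrium is PSPACE-complete (Corollary \ref{summax}). This happens already at diameter 3, whereas every graph of diameter 2 is an equilibrium. The same conclusions hold for the local profit of radius $k$ for each $k\geq2$, so the radius 1 studied in \cite{NPRS13} is the only one at which that game always converges (Corollary \ref{local}). Changing the dependence of the cost on distance does not help either: for every nondecreasing $f$, under the cost $\sum_v f(dist(u,v))$, either all connected graphs are equilibria or reachability is PSPACE-hard (Corollary \ref{allf}).

Our second contribution concerns what selfish swaps can still achieve in the sum version. Suppose that a player moves only if its average distance drops by more than $\epsilon\geq0$. We give a centralized schedule of fewer than $n^2/2$ such moves after which no swap gains more than $1+\epsilon$ (Theorem \ref{positive}). The term 1 cannot be replaced by $o(1)$ for all $\epsilon$ (Theorem \ref{negative}).

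The main tool is a graph that realizes prescribed distances among a set of vertices and makes all edges at these vertices too valuable to swap (Lemma \ref{frame}). Protecting an edge by destinations that are close only through it is an established way to build equilibria from finite geometries \cite{AEE06,ABGL26}; here it has to be done around an arbitrary pattern of distances. PSPACE-hardness of improvement dynamics is known for games whose payoffs are part of the input \cite{FP08,MSk09}. Our Boolean intermediate step (Lemma \ref{logic}) uses familiar ideas from propositional planning \cite{B94} and asynchronous threshold networks \cite{O97}.

\subsection{Organization of the Paper}

Section \ref{model} defines the objectives and constructs the graph just described. The simulation is proved in Section \ref{simulation}, and its consequences are drawn in Section \ref{consequences}. Section \ref{approx} treats approximate equilibria, and Section \ref{conclusions} lists open questions.

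\subsection{Notation}

Graphs are simple and undirected, and $n$ is the number of vertices. We write $N_G(u)$ for the set of neighbors of $u$, $dist_G$ for distance, and $W_G(u)=\sum_v dist_G(u,v)$. The $k$-vicinity of $u$ is $B_u(k)=\{v: dist(u,v)\leq k\}$. When $k$ is fixed, we put $O(u)=V\setminus B_u(k)$ and say that $u$ \emph{misses} the vertices of $O(u)$. The volume of a vertex set $S$ is $\vol(S)=\sum_{v\in S}\deg(v)$. The graph obtained from $F$ by adding a set $M$ of edges is $F+M$. Subscripts are dropped when the graph is clear.

\section{Reachability of Swap Equilibria}

In this section we build graphs in which the players want to move only the edges of a small matching, and we use the position of the matching to store the state of a computation.

\subsection{The Model and some First Results}\label{model}

The players are the vertices. A \emph{swap} by $u$ replaces an edge $\{u,v\}$ by a non-edge $\{u,w\}$. It is \emph{profitable} if it strictly improves the objective of $u$, and a graph without profitable swaps is an \emph{equilibrium}. A graph is \emph{reachable} from $G$ if a sequence of profitable swaps leads from $G$ to it.

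Fix an integer $k\geq2$. An \emph{objective of radius $k$} is any of the following.
\begin{itemize}
\item[(a)] Minimizing $\sum_{v\neq u}f(dist(u,v))$, where $f$ is nondecreasing on $\{1,2,\ldots,\infty\}$, finite on the integers, and $f(2)=\cdots=f(k)<f(k+1)$. The sum version is the case $f(d)=d$, with $k=2$. Maximizing $|B_u(k)|$ is another case.
\item[(b)] Maximizing the local profit $\gamma_k(u)=\vol(B_u(k)\setminus\{u\})$. The profit studied in \cite{NPRS13} is $\gamma_1$.
\item[(c)] For $k=2$ only, minimizing the eccentricity of $u$. This is the max version.
\end{itemize}

Let $T$ be a finite set of \emph{terminals}, and let $\rho$ be a metric on $T$ whose positive values lie in $\{k-1,k,k+1\}$. Two terminals are \emph{near} if $\rho=k-1$ and \emph{far} if $\rho=k+1$. By a \emph{matching} we always mean a set of disjoint pairs of terminals, each with $\rho=k$.

\begin{lemma}\label{frame}
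Given $T$, $\rho$ and an integer $\Lambda\geq1$, one can construct, in time polynomial in $|T|+\Lambda$, a graph $F$ (the \emph{frame}) with $T\subseteq V(F)$ and a set $\Omega\subseteq V(F)\setminus T$ of \emph{witnesses} such that the following hold:
\begin{description}
\item[A.] $dist_F$ agrees with $\rho$ on $T$. All terminals have the same degree $\Delta$, and all witnesses have degree greater than $\Delta$.
\item[B.] Every non-terminal has eccentricity at most $k$, and is within distance $k-1$ of at most $k+1$ terminals.
\item[C.] Let $M$ be a matching. Suppose that in $F+M$ a terminal gives up some incident edges, at least one of them in $F$, and acquires at most $\Lambda$ new neighbors. Afterwards it misses at least $\Lambda$ witnesses.
\item[D.] If $k\geq3$, then $T\cup\Omega$ is an independent set, and no vertex has more than two neighbors in it.
\end{description}
\end{lemma}
\proof We first define a graph $H$. Join any two terminals with $\rho(s,t)\leq k$ by a path of length $\rho(s,t)$ with new inner vertices. Attach pendant vertices so that every terminal has degree $|T|$; each terminal receives at least one. Add a set $J$ of $\Lambda+(k+1)(\Lambda+1)$ isolated vertices. Since $\rho$ is a metric, $dist_H\geq\rho$ on $T$.

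Choose a prime $q$ with $|V(H)|\leq q\leq2|V(H)|$, and identify $V(H)$ with a subset of $\mathbb{Z}_q$. Let $I=V(H)$ if $k=2$, and $I=V(H)\setminus T$ if $k\geq3$. Put $\Omega=I\times\mathbb{Z}_q$ and, for $v\in I$, $t\in T$ and $a\in\mathbb{Z}_q$,
\[
R_v=\{v\}\times\mathbb{Z}_q,\qquad L_{t,a}=\{(x,tx-a): x\in I,\ x\neq t,\ x\notin N_H(t)\}.
\]
These sets lie on distinct lines of the plane $\mathbb{Z}_q^2$, and each has at least $|J|$ elements. For fixed $t$, the sets $R_v$ with $v\in N_H(t)$ and the $q$ sets $L_{t,a}$ partition $\Omega\setminus(\{t\}\times\mathbb{Z}_q)$.

We will extend $H$ to $F$ and assign to every vertex $y$ a set $S(y)\subseteq\Omega$ that contains all witnesses within distance $k-1$ of $y$ in $F+M$, for any matching $M$. These sets will satisfy:
\begin{itemize}
\item[($*$)] For each terminal $t$, the sets $S(y)$ with $y\in N_F(t)$ partition $\Omega$. Each such $S(y)$ has at least $|J|$ elements, and $|S(y)\cap S(z)|\leq k+1$ for every vertex $z\neq y$.
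\end{itemize}
This implies part (C.). Indeed, let $t$ give up the edge $\{t,y\}$ of $F$, and let $w\in S(y)$ be within distance $k$ of $t$ afterwards. A shortest path from $t$ to $w$ goes to some $z\neq y$ and then stays in $F+M$, so $w\in S(z)$. By ($*$), $z\notin N_F(t)$, which leaves at most $\Lambda+1$ choices for $z$. Hence $t$ misses at least $|J|-(k+1)(\Lambda+1)=\Lambda$ witnesses.

\medskip\noindent\emph{The case $k=2$.} Add the vertices of $\Omega$ to $H$. Join each $v\in V(H)$ to all of $R_v$, and for each terminal $t$ join $(t,a)$ to all of $L_{t,a}$. For terminals $s,t$ we have $(s,b)\in L_{t,a}$ if and only if $(t,a)\in L_{s,b}$, so the witnesses adjacent to $(t,a)$ are exactly those of $L_{t,a}$. Next, give each pair of witnesses a new common neighbor. Finally, turn the set $K$ of all vertices outside $T\cup\Omega$ into a clique.

Let $S(y)$ be the set of witnesses equal or adjacent to $y$. Then $S(v)=R_v$ for $v\in V(H)$, and $S((t,a))=L_{t,a}\cup\{(t,a)\}$ for $t\in T$. For any witness $z=(v,b)$, the set $S(z)\setminus\{z\}$ lies on the line $\{(x,vx-b):x\in\mathbb{Z}_q\}$. The remaining vertices have $|S(z)|=2$. As $N_F(t)=N_H(t)\cup R_t$ and distinct lines share at most one point, ($*$) holds.

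Every vertex has a neighbor in $K$, so the vertices of $K$ have eccentricity at most 2. A witness is also within distance 2 of all other witnesses and, by ($*$), of all terminals. No non-terminal is adjacent to more than two terminals. This proves (B.). Every path of length at most 2 between terminals lies in $H$, and any two terminals are within distance 3 through $K$. Thus $dist_F=\rho$ on $T$. Terminals have degree $\Delta=|T|+q<2q$, and witnesses have degree at least $|\Omega|\geq2q$. This proves (A.).

\medskip\noindent\emph{The case $k\geq3$.} Let $X=T\cup\Omega$. Every vertex $y$ of $F$ will carry a \emph{label} $\phi_y$, a vector of nonnegative integers indexed by $X$. Write $e_x$ for a unit vector and $\mathbf{1}_S$ for the indicator vector of $S$. The vertices are as follows.
\begin{itemize}
\item The vertices $v$ of $H$. Here $\phi_v(t)=\max\{k-dist_H(v,t),0\}$ for $t\in T$. On $\Omega$, the label is $\mathbf{1}_{R_v}$ if $v\in I$, and zero if $v\in T$.
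\item The witnesses $w$, with label $ke_w$.
\item A \emph{port} $p_{t,a}$ for each $t\in T$ and $a\in\mathbb{Z}_q$, with label $(k-1)e_t+\mathbf{1}_{L_{t,a}}$.
\item For each vector with entries at most $k-1$ and sum at most $k+1$, a set of $2q$ \emph{fillers} with that label.
\end{itemize}
There are $O(q|X|^{k+1})$ vertices. The edges are those of $H$, the edges $\{t,p_{t,a}\}$, and all pairs of non-terminals $y,z$ with $\|\phi_y-\phi_z\|_\infty\leq1$.

Along any edge of $F$, each coordinate of the label changes by at most 1. For the edge $\{t,p_{t,a}\}$ this uses $\phi_t(s)\leq1$ for $s\neq t$. Since $\phi_x(x)=k$, we obtain
\begin{equation}\label{lower}
dist_F(y,x)\geq k-\phi_y(x)\qquad\text{for all }x\in X.
\end{equation}
For $x\in\Omega$ this remains true in $F+M$, because the labels of terminals vanish on $\Omega$. We may therefore take $S(y)=\{w\in\Omega:\phi_y(w)\geq1\}$. This set is $R_v$ for $y=v\in I$, is $L_{t,a}$ for $y=p_{t,a}$, and has at most $k+1$ elements otherwise. So ($*$) holds.

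To bound distances from above, we use that the label $\phi$ of every non-terminal satisfies
\begin{equation}\label{light}
\sum_{x\in X}\max\{\phi(x)-j,0\}\leq k-j\qquad\text{for }1\leq j\leq k.
\end{equation}
It suffices to check $j=1$, since the left side, while positive, drops by at least 1 when $j$ increases. An inner vertex $v$ of the path joining $s$ and $t$ has distance at least $k$ in $H$ from all other terminals, so the sum equals $2(k-1)-dist_H(v,s)-dist_H(v,t)\leq k-1$. For a filler with at least two positive entries, the sum is at most $(k+1)-2$. Every other non-terminal has at most one entry above 1, and that entry is at most $k$.

Now let $y,z$ be non-terminals with $\|\phi_y-\phi_z\|_\infty\leq m$, where $m\in\{k-1,k\}$. We claim that $dist_F(y,z)\leq m$. Define
\[
\chi_i(x)=\max\{\phi_y(x)-i,\ \phi_z(x)-(m-i),\ 0\}\qquad(0\leq i\leq m).
\]
Then $\chi_0=\phi_y$, $\chi_m=\phi_z$ and $\|\chi_i-\chi_{i+1}\|_\infty\leq1$. For $0<i<m$, the entries of $\chi_i$ are at most $k-1$, and by (\ref{light}) their sum is at most $(k-i)+(k-m+i)\leq k+1$. So $\chi_i$ is the label of a filler, and the claim follows.

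By the claim, any two non-terminals are within distance $k$. A non-terminal that is not a witness has all entries at most $k-1$, so it is within distance $k-1$ of every port. A witness $w$ is within distance $k-1$ of the neighbor $y$ of a given terminal for which $w\in S(y)$. Hence non-terminals have eccentricity at most $k$. Their labels are positive on at most $k+1$ terminals, so (\ref{lower}) completes the proof of (B.).

On $T$ we have $dist_F\leq\rho$, by the paths of $H$ and by (B.). Conversely, let $s\neq t$ be terminals with $dist_F(s,t)=m\leq k$, and let $y$ follow $s$ on a shortest path to $t$. By (\ref{lower}), $\phi_y(t)\geq k-m+1\geq1$. So $y$ is not a port of $s$; it lies in $N_H(s)$, and $dist_H(y,t)\leq m-1$. Thus $\rho(s,t)\leq m$. Terminals have degree $\Delta=|T|+q<2q$, and a witness $w$ is adjacent to the $2q$ fillers with label $(k-1)e_w$. This proves (A.).

Finally, $X$ is independent by construction. A neighbor $y$ of $x\in X$ has $\phi_y(x)\geq k-1$, and $3(k-2)>k-1$, so (\ref{light}) gives (D.). \qed

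\medskip
The next lemma describes the shortcuts that a matching creates in the frame.

\begin{lemma}\label{paths}
Let $M$ be a matching and let $s,t$ be far terminals.
\begin{description}
\item[A.] They are within distance $k$ in $F+M$ if and only if one of them is matched to a terminal near the other.
\item[B.] Suppose that $t$ is unmatched and that $s$ swaps its matching edge for $\{s,y\}$. If $s$ does not miss $t$ afterwards, then $dist_F(y,t)\leq k-1$.
\end{description}
\end{lemma}
\proof \emph{Part (A.):} The condition is clearly sufficient. Conversely, a path of length at most $k$ from $s$ to $t$ must use $M$. Deleting its matching edges leaves paths of $F$ between terminals, each trivial or of length at least $k-1$. A piece between two matching edges is nontrivial. Two matching edges, or two nontrivial pieces, would therefore give length at least $k+1$. As $\{s,t\}\notin M$, the path consists of one matching edge and one piece of length $k-1$.

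\emph{Part (B.):} Let $M'$ be $M$ without the edge at $s$. By (A.), applied to $M'$, a path of length at most $k$ from $s$ to $t$ must start with $\{s,y\}$. The rest has length at most $k-1$. It cannot use $M'$, since the part after its last matching edge would already have length at least $k-1$. \qed

\subsection{A Simulation of Computations by Profitable Swaps}\label{simulation}

We begin with the Boolean system that the matching will represent. A \emph{requirement system} has a set $U$ of Boolean variables. The literal $u^a$ states that the variable $u$ has value $a$, and it comes with a set $Q(u^a)$ of literals of other variables. We say that $u$ \emph{reads} $v$ if $Q(u^0)\cup Q(u^1)$ contains a literal of $v$. We require that $Q(u^0)\cap Q(u^1)=\emptyset$ and that no two variables read each other.

The \emph{load} of $u$ under an assignment $\sigma$ is the number of false literals in $Q(u^{\sigma(u)})$. Flipping $u$ is \emph{useful} if it decreases the load of $u$. A finite or infinite sequence of assignments is a \emph{clean run} if every assignment but the last has exactly one useful flip, this flip brings the load of its variable to 0 and yields the next assignment, and the last assignment, if any, has no useful flip.

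By a \emph{machine} we mean a deterministic Turing machine over the tape alphabet $\{0,1\}$, together with an input. Its head moves at every step, and it halts if it would leave the cells of the input. Deciding whether a machine halts is PSPACE-complete. This is the standard in-place acceptance problem \cite{P94}, after encoding the tape in binary and replacing rejection by a loop.

\begin{lemma}\label{logic}
From a machine one can construct in polynomial time a requirement system and an assignment that starts a clean run. The run is finite if and only if the machine halts, and it has at least as many steps as the computation.
\end{lemma}
\proof We first express the machine by \emph{rules} $C\to\ell$. Such a rule is enabled when all literals of the set $C$ are true, and it makes the literal $\ell$ true. The \emph{data variables} are the tape bits $x_i$, a variable $h_{i,p}$ meaning that the head is at cell $i$ in state $p$, and a flag $g_\tau$ for each triple $\tau=(i,p,a)$ of cell, state and scanned bit at which the machine does not halt. They initially describe the starting configuration, with all flags 0. Suppose that at $\tau$ the machine writes $a'$, moves to cell $i'$ and enters state $p'$. We introduce the rules
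\begin{gather*}
\{h_{i,p}^1,x_i^a\}\cup\{g_{\tau'}^0:\text{all }\tau'\}\to g_\tau^1,\qquad
\{g_\tau^1,h_{i,p}^1\}\to h_{i,p}^0,\qquad
\{g_\tau^1,h_{i,p}^0,x_i^{1-a'}\}\to x_i^{a'},\\
\{g_\tau^1,h_{i,p}^0,x_i^{a'},h_{i',p'}^0\}\to h_{i',p'}^1,\qquad
\{g_\tau^1,h_{i',p'}^1\}\to g_\tau^0.
\end{gather*}
They are enabled one at a time, in this order, except that the third is skipped if $a'=a$. Together they perform one step of the machine. Thus exactly one rule is enabled until the machine halts, and none afterwards. Write rule $e$ as $C_e\to\ell_e$, and notice that $C_e$ contains the negation of $\ell_e$.

Now add variables $s_e,w_e,d_e$ (select, write, done) for each rule $e$, and three variables $r,b,c$. All of them start at 0. For a data literal $\ell$, let $Q(\ell)=\{w_e^0:\ell_e\text{ is the negation of }\ell\}$. The other sets are:
\[
\begin{array}{c|l|l}
\ u\ &\ Q(u^0)&\ Q(u^1)\\ \hline
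r&\ \{c^1\}&\ \{c^0\}\\
s_e&\ \{r^0\}&\ \{r^1\}\cup C_e\cup\{w_{e'}^0:e'\neq e\}\\
w_e&\ \{s_e^0\}&\ \{s_e^1\}\\
d_e&\ \{w_e^0\}&\ \{w_e^1,\ell_e\}\\
b&\ \{d_e^0:\text{all }e\}\ &\ \{r^1\}\\
c&\ \{b^0\}&\ \{b^1\}
\end{array}
\]
The two sets of each variable are disjoint, and no two variables read each other.

Suppose that all added variables are 0 and that $e$ is the only enabled rule. Let $x$ be the variable of $\ell_e$. Writing $\uparrow$ and $\downarrow$ for flips to 1 and to 0, we claim that the run continues cleanly with
\[
r{\uparrow},\ s_e{\uparrow},\ w_e{\uparrow},\ \text{flip of }x,\ d_e{\uparrow},\ b{\uparrow},\ c{\uparrow},\ r{\downarrow},\ s_e{\downarrow},\ w_e{\downarrow},\ d_e{\downarrow},\ b{\downarrow},\ c{\downarrow}.
\]
We check each variable along this sequence.
\begin{enumerate}
\item Each of $r$, $c$ and the $w_{e'}$ copies or negates a single variable. Its load is positive only just before its listed flips, which bring the load to 0.
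\item For $e'\neq e$, the variable $d_{e'}$ has load 0 throughout. The variable $s_{e'}$ has load 1 while $r=1$, and load 0 otherwise. While $r=1$, the set $Q(s_{e'}^1)$ contains a false literal: one of $C_{e'}$ before the flip of $x$, and $w_e^0$ after it. So flipping $s_{e'}$ is never useful.
\item After $r{\uparrow}$, flipping $s_e$ takes its load from 1 to 0. From the flip of $x$ until $r{\downarrow}$, its load is 1 at either value. After $r{\downarrow}$, flipping it takes the load from 2 to 0. At all other times its load is 0.
\item The only positive load of a data variable is that of $x$ just after $w_e{\uparrow}$, and the flip of $x$ brings it to 0.
\item Just after $w_e{\uparrow}$, the load of $d_e$ is 1 at either value. After the flip of $x$, and again after $w_e{\downarrow}$, flipping $d_e$ takes its load from 1 to 0. Otherwise its load is 0.
\item From $r{\downarrow}$ until $d_e{\downarrow}$, the load of $b$ is 1 at either value. After $d_e{\uparrow}$, and again after $d_e{\downarrow}$, flipping $b$ takes its load from 1 to 0. Otherwise its load is 0.
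\end{enumerate}
So these thirteen flips apply rule $e$ and return the added variables to 0. If instead no rule is enabled, then $r{\uparrow}$ is the only useful flip. After it, only the variables $s_{e'}$ have positive load, namely 1, and each $C_{e'}$ contains a false literal. The run therefore ends. \qed

\medskip
We can now prove the main theorem. A single sequence of graphs serves all objectives of a given radius.

\begin{theorem}\label{main}
Fix $k\geq2$. From a machine one can construct in polynomial time a graph $G_0$ that starts a sequence $G_0,G_1,\ldots$ of graphs of diameter at most $k+1$ with the following properties:
\begin{description}
\item[A.] For every objective of radius $k$, each $G_i$ but the last has exactly one profitable swap, and this swap yields $G_{i+1}$. The last graph, if any, is an equilibrium.
\item[B.] The sequence is finite if and only if the machine halts, and it has at least as many steps as the computation.
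\end{description}
\end{theorem}
\proof Take the requirement system of Lemma \ref{logic}. The terminals are its variables, its literals, and a set $A_u$ of $|U|+k+1$ new \emph{anchors} for each variable $u$. Define $\rho$ as follows:
\begin{itemize}
\item two variables are near if one reads the other;
\item the literal $u^a$ is near every element of $Q(u^{1-a})\cup A_u$;
\item the variable $u$ is far from every element of $Q(u^0)\cup Q(u^1)\cup A_u$;
\item all other pairs have $\rho=k$.
\end{itemize}
The triangle inequality could fail only if a terminal were near both members of a far pair. This cannot happen, since a far pair contains exactly one variable and a near pair contains zero or two. Let $F$ be the frame of Lemma \ref{frame} with $\Lambda=|T|\geq3|U|$. For an assignment $\sigma$, put
\[
G_\sigma=F+\{\{u,u^{\sigma(u)}\}:u\in U\}.
\]
This graph has diameter at most $k+1$, and only far pairs can be at distance $k+1$.

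We use Lemma \ref{paths}(A.) to see which far pairs are. Let $a=\sigma(u)$. Through $u^a$, the variable $u$ is within distance $k$ of all of $Q(u^{1-a})\cup A_u$. Now let $\ell\in Q(u^a)$ be a literal of $v$. It is not near $u^a$, because $\ell\notin Q(u^{1-a})$ and $v$ does not read $u$. If $\ell$ is true, it is matched to $v$, which is near $u$; if it is false, it is unmatched. Therefore
\begin{equation}\label{missed}
O(u)=\{\ell\in Q(u^{\sigma(u)}):\ell\text{ is false under }\sigma\}.
\end{equation}
False literals have degree $\Delta$. So $|O(u)|$ is the load of $u$, which is at most $|U|$, and $\vol(O(u))=\Delta|O(u)|$. A false literal misses at most $|U|$ vertices, all of them variables and hence of degree $\Delta+1$. The remaining vertices miss nothing.

Consider a swap by a vertex $y$ in $G_\sigma$. We claim that it decreases $|O(y)|$ if and only if it decreases $\vol(O(y))$, and that this happens exactly for the swaps that represent useful flips. If $O(y)$ is empty, neither quantity can decrease. Otherwise $y$ is a variable or an unmatched literal, and there are three cases.
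\begin{enumerate}
\item \emph{The vertex $y$ gives up an edge of $F$.} By Lemma \ref{frame}, it then misses at least $\Lambda$ witnesses, each still of degree at least $\Delta$. As $\Lambda\geq|U|$ and $\Lambda\Delta\geq|U|(\Delta+1)$, neither quantity decreases.
\item \emph{A variable $y=u$ moves its matching edge to a vertex $z\notin\{u^0,u^1\}$.} At most $k+1$ anchors of $A_u$ are within distance $k-1$ of $z$ in $F$. This follows from Lemma \ref{frame}(B.) if $z$ is a non-terminal, and from the definition of $\rho$ otherwise. By Lemma \ref{paths}(B.), $u$ then misses at least $|U|$ anchors, each of degree $\Delta$. Again neither quantity decreases.
\item \emph{A variable $y=u$ moves its matching edge to its other literal.} The result is $G_{\sigma'}$, where $\sigma'$ is $\sigma$ with $u$ flipped. By (\ref{missed}), each quantity decreases if and only if the flip is useful.
\end{enumerate}
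This proves the claim.

It remains to pass to the objectives. A swap by $y$ changes neither $\deg(y)$ nor $|E|$. For an objective of type (a), every graph satisfies
\[
\sum_{v\neq y}f(dist(y,v))\geq\deg(y)f(1)+(n-1-\deg(y))f(k)+\bigl(f(k+1)-f(k)\bigr)|O(y)|,
\]
with equality in the graphs $G_\sigma$. For type (b), we have $\gamma_k(y)=2|E|-\deg(y)-\vol(O(y))$. In both cases the profitable swaps of $G_\sigma$ are exactly the useful flips. For type (c), a swapping vertex has eccentricity 2 or 3 before the swap, and at least 2 after it. So the profitable swaps are those that empty a nonempty set $O(y)$, that is, the useful flips that bring the load to 0. Along a clean run, every useful flip does so. The graphs $G_\sigma$ along the run of Lemma \ref{logic} thus form the required sequence. \qed

\medskip
The proof applies to any clean run. For a small example, take three variables with $Q(u_1^a)=\{u_3^{1-a}\}$, $Q(u_2^a)=\{u_1^a\}$ and $Q(u_3^a)=\{u_2^a\}$. The run from $000$ repeats the cycle $000,100,110,111,011,001$. For $k=2$ this gives six graphs, each with a single pair of vertices at distance more than 2, from which the players cannot escape.

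\subsection{Distance Costs and Local Profits}\label{consequences}

\begin{corollary}\label{summax}
In both the sum version and the max version of the basic network creation game, the following hold for initial graphs of diameter at most 3:
\begin{description}
\item[A.] There are arbitrarily large graphs from which no equilibrium is reachable.
\item[B.] For some constant $c>0$ and infinitely many $n$, there is a graph on $n$ vertices from which exactly one sequence of profitable swaps leads to an equilibrium, and this sequence has length at least $2^{n^c}$.
\item[C.] Deciding whether an equilibrium is reachable is PSPACE-complete.
\end{description}
\end{corollary}
\proof Apply Theorem \ref{main} with $k=2$. For (A.), use machines that loop. For (B.), use a binary counter on $m$ cells, which halts after $2^{\Omega(m)}$ steps and gives $n\leq m^{O(1)}$. Hardness in (C.) is immediate. For membership, guess the swaps one at a time, storing only the current graph, and apply Savitch's theorem that NPSPACE equals PSPACE \cite{P94}. \qed

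\medskip
The same proof, for general $k$, gives the next two statements.

\begin{corollary}\label{local}
For every fixed $k\geq2$, the three statements of Corollary \ref{summax} hold for the local profit $\gamma_k$, and for the profit $|B_u(k)|$, with initial graphs of diameter at most $k+1$.
\end{corollary}

\begin{corollary}\label{allf}
Let the cost of $u$ be $\sum_{v\neq u}f(dist(u,v))$, where $f$ is a fixed nondecreasing function, finite on the integers. If $f$ is constant on $\{2,3,\ldots\}$, then every connected graph is an equilibrium. Otherwise, statements (A.) and (B.) of Corollary \ref{summax} hold with connected initial graphs, and deciding whether an equilibrium is reachable is PSPACE-hard.
\end{corollary}
\proof In the first case, each vertex of a connected graph has the least cost possible for its degree. In the second, let $k\geq2$ be least with $f(k)<f(k+1)$, and apply Theorem \ref{main}. \qed

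\medskip
Corollary \ref{summax} also holds when edges have owners. This covers the asymmetric swap game \cite{MS12} and the bounded budget game \cite{EFM11}, in which a player may redirect all the edges it owns at once. Give each matching edge to its variable, and each edge of $F$ to a non-terminal endpoint if it has one, and to either endpoint otherwise. A terminal then owns fewer than $\Lambda$ edges. No move increases the degree of its player $y$, so a profitable move must decrease $|O(y)|$. By Lemma \ref{frame}(C.), it keeps all edges of $F$, and so it changes only a matching edge. Directing that edge to an existing neighbor amounts to deleting it, which loses all anchors of $y$ by Lemma \ref{paths}(A.). Thus the profitable moves are the same as in Theorem \ref{main}.

\section{Approximate Equilibria}\label{approx}

We now return to the sum version and relax the goal. For $\epsilon\geq0$, an \emph{$\epsilon$-swap} is a swap that lowers the cost $W(u)$ of its player by more than $\epsilon(n-1)$, that is, lowers its average distance by more than $\epsilon$. A graph is \emph{$\epsilon$-stable} if it has no $\epsilon$-swap.

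\subsection{Reaching an Approximate Equilibrium}

The following schedule is built on a deviation that is common in price of anarchy proofs, namely linking to a vertex of low cost (see, e.g., \cite{AEE06}).

\begin{theorem}\label{positive}
Fix $\epsilon\geq0$. From every connected graph, a sequence of fewer than $n^2/2$ $\epsilon$-swaps leads to a $(1+\epsilon)$-stable graph. For rational $\epsilon$, such a sequence can be computed in polynomial time.
\end{theorem}
\proof Let $c$ be a vertex of least cost, and let $\mu=W(c)\leq\binom n2$. Suppose that a vertex $u$ has a $(1+\epsilon)$-swap. It suffices to exhibit an $\epsilon$-swap after which the least cost is smaller than $\mu$.

If $W(u)\leq\mu+(1+\epsilon)(n-1)$, let $u$ perform its $(1+\epsilon)$-swap. Its cost drops below $\mu$.

Otherwise $dist(u,c)\geq2$, since the costs of adjacent vertices differ by at most $n-1$. Take a breadth-first search tree rooted at $c$, and let $u$ swap the edge to its parent for $\{u,c\}$. In the modified tree no depth has increased and the depth of $u$ has decreased, so the new cost of $c$ is below $\mu$. The new cost of $u$ is then below $\mu+n-1$, so $u$ has gained more than $\epsilon(n-1)$. \qed

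\medskip
Every cost is at least $n-1$. Taking $\epsilon=0$, profitable swaps can therefore always reach a graph in which no swap improves the cost of its player by a factor of more than 2.

\subsection{Forced Cycles with Large Gains}

The swaps in Theorem \ref{main} gain little, and one might hope that ignoring small gains restores convergence. For a suitable constant threshold it does not.

\begin{theorem}\label{negative}
There are a constant $\epsilon>0$ and arbitrarily large graphs $G$ of diameter 4 such that every graph obtained from $G$ by a sequence of $\epsilon$-swaps has exactly one $\epsilon$-swap, and this swap is a $4\epsilon$-swap.
\end{theorem}
\proof Let $k=3$, and take indices modulo 3. The terminals are $x_0,x_1,x_2$ and the elements of three sets $Z_0,Z_1,Z_2$ of size 40. Every $z\in Z_i$ is far from $x_i$ and near $x_{i+1}$, and all other pairs have $\rho=3$. This is a metric, as its positive values lie between 2 and 4. Let $F$ be the frame for $\Lambda=40$, and let $F_i$ be $F$ with the edge $\{x_{i-1},x_i\}$ added. By Lemma \ref{paths}(A.), the pairs at distance 4 in $F_i$ are the pairs $\{x_j,z\}$ with $z\in Z_j$ and $j\in\{i,i+1\}$.

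Let $Y=\Omega\cup Z_0\cup Z_1\cup Z_2$ and $h>|V(F)|$. Form $G_i$ from $F_i$ by replacing each vertex of $Y$ by $h$ nonadjacent copies with the same neighbors. Copies of one vertex are at distance 2, and all other distances are inherited from $F_i$. By Lemma \ref{frame}(D.), all degrees in $G_i$ are less than $3h$.

Consider a swap by $u$ in $G_i$. Since $W(u)=\sum_{j\geq0}(n-|B_u(j)|)$, its gain is $\sum_{j\geq2}\beta_j$, where $\beta_j$ is the change in $|B_u(j)|$. We have $\beta_j\leq0$ for $j\geq4$. A vertex that enters or leaves $B_u(2)$ is within distance 1 of the new or the old neighbor, respectively, so $|\beta_2|\leq3h$. To bound $\beta_3$ we may use Lemmas \ref{frame} and \ref{paths}, because identifying copies does not increase distances.
\begin{enumerate}
\item If $u\notin\{x_i,x_{i+1}\}$, then $u$ misses at most one vertex, so $\beta_3\leq1$.
\item If $u\in\{x_i,x_{i+1}\}$ gives up an edge of the frame, then it misses $40h$ vertices before the swap and, by Lemma \ref{frame}(C.), at least $40h$ after it. So $\beta_3\leq0$.
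\item If $x_i$ moves its matching edge to a vertex other than $x_{i+1}$, then by Lemmas \ref{paths}(B.) and \ref{frame}(A.,B.) it comes within distance 3 of copies of at most four elements of $Z_i$. So $\beta_3\leq4h$.
\end{enumerate}
All these swaps gain at most $7h$. In the only remaining swap, $x_i$ replaces $\{x_i,x_{i-1}\}$ by $\{x_i,x_{i+1}\}$, which yields $G_{i+1}$. Here $\beta_3=40h$ and $\beta_j=0$ for $j\geq4$, so the gain is at least $37h$.

Put $\epsilon=8/|Y|$, which does not depend on $h$. As $n=|Y|h+O(1)$, we have $7h<\epsilon(n-1)<37h/4$ for all large $h$. The theorem follows with $G=G_0$. \qed

\medskip
All costs in these graphs lie between $n-1$ and $4(n-1)$. Hence the same cycle is forced if players move only when they save more than an $\epsilon$ fraction of their cost.

\section{Conclusions and Future Work}\label{conclusions}

We showed that no way of choosing among profitable swaps guarantees convergence in the game of Alon et al. \cite{ADHL10}, and that recognizing the initial graphs from which convergence is possible is PSPACE-complete. The local model of \cite{NPRS13} behaves in the same way as soon as its radius exceeds 1. In the sum version, stability up to one unit of average distance can always be reached quickly.

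Three questions remain open. First, our constructions use the standard rule that an indifferent player does not move; we do not know whether an equilibrium is always reachable when swaps of zero gain are allowed. Second, Theorem \ref{negative} forbids small gains, and so it leaves open whether arbitrary profitable swaps can always reach an $\epsilon$-stable graph, for every fixed $\epsilon>0$. Third, the schedule of Theorem \ref{positive} uses global information, and it would be useful to match it with a procedure based on a few random queries per step, like the one given in \cite{NPRS13} for $\gamma_1$.

\end{document}
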